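# Optimal Tuning of Transfer Ridge Regression with Many Source Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Trans-Ridge estimates the coefficients of a target regression by a weighted sum of ridge estimators from $K$ genetically correlated studies. The optimal weights are known for given penalties, but the optimal penalties are not. This paper optimizes both, for many exchangeable studies with $p/n\to\gamma$ and a continuous population spectrum. The optimal risk approaches its limit at rate $1/K$ if $\gamma<1$, at rate $(\log K)^2/K$ if $\gamma=1$, and at rate $K^{-\theta}$ if $\gamma>1$, where $\theta\in(0,1)$ is a ratio of elliptic integrals. For $\gamma>1$ we also find the leading coefficient. It is a nonconstant periodic function of $\log K$ with an explicit minimum. Although the sources are identically distributed and positively correlated with the target, every rate-optimal estimator gives negative weight to a positive fraction of them. We determine the number of distinct penalties required up to an additive constant, and give a rate-optimal choice in closed form.

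## 1 Introduction

Polygenic risk scores are often trained on fewer subjects than variants, so it is attractive to borrow from studies of related traits. Zhang and Li (2023) proposed a simple way to do so. Study $k$ observes

$$Y_k=X_k\beta_k+\epsilon_k,\qquad k=1,\dots,K,$$

where study $K$ is the target and the others are sources. With $\hat\Sigma_k=X_k^TX_k/n$, their Trans-Ridge estimator is

$$\hat\beta=\sum_{k=1}^KW_k\hat\beta_k,\qquad \hat\beta_k=(\hat\Sigma_k+\lambda_kI_p)^{-1}X_k^TY_k/n,\qquad \lambda_k>0 .$$

They derive the optimal weights, leave the optimal penalties open, and use one common penalty in their data analysis. We ask whether statistically identical sources should be tuned identically, and how fast the risk can fall as sources accumulate.

**Assumption 1 (Exchangeable studies).** The coefficients are centered, with $\mathrm{Var}(\beta_k)=\alpha^2I_p/p$ and $\mathrm{Cov}(\beta_k,\beta_l)=\rho\alpha^2I_p/p$ for $k\ne l$. Here $\alpha>0$ and $0<\rho\le1$. The errors are centered with covariance $I_n$. The designs, the error vectors and the collection $(\beta_k)$ are mutually independent.

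**Assumption 2 (Design).** We have $X_k=Z_k\Sigma^{1/2}$ and $p/n\to\gamma\in(0,\infty)$. The entries of $Z_k$ are i.i.d. with mean zero, variance one and a finite moment of some order above eight. The eigenvalues of $\Sigma$ lie in $S=[a,b]$, where $0<a<b$. Their empirical distribution converges to a law $H$ with a density satisfying Szegő's condition

$$\int_a^b\frac{\log H'(t)}{\sqrt{(t-a)(b-t)}}\,dt>-\infty .$$

Autoregressive Toeplitz covariances satisfy these spectral conditions.

Weighted ridge estimators with $\rho=1$ were studied by Dobriban and Sheng (2020). They show that tuning decouples across studies when $\Sigma=I_p$, and note that this fails for correlated predictors. Ramchandran and Mukherjee (2026) analyze convex combinations of individually tuned ridge estimators. For spiked covariances, Lecoiu, Mukherjee and Sur (2026) show that equal weights and a common rule are optimal when each study may use a general spectral shrinker. Boharon and Dar (2026) show that overparameterized sources leave a bias that persists as sources are added, and remove it by a scalar correction for isotropic source designs. Bach (2020) reduces ridge bias on a single data set by Richardson extrapolation over penalties. These works do not determine the jointly optimized risk of a ridge aggregate under a continuous spectrum.

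Our approach is to view the tuning problem as one of analytic continuation, for which power laws governed by harmonic measure are classical (see Trefethen, 2020; Grabovsky and Hovsepyan, 2021). We use the two-constants argument of that subject, the elliptic nodes of Zolotarev (see Akhiezer, 1990), and the method of Widom (1969) for extremal problems on multiply connected domains. The extremal problem that arises here couples an $L^2$ norm, from the bias, with an $L^1$ norm, from allocating sources to penalties.

## 2 Estimation and prediction with free penalties

### 2.1 RMT background

Put $q_\mu(t)=t/(t+\mu)$. The *effective penalty* $\mu$ associated with $\lambda$ solves

$$\lambda=\mu\Big\{1-\gamma\int q_\mu\,dH\Big\}.\tag{1}$$

As $\lambda$ ranges over $(0,\infty)$, $\mu$ ranges over $(\mu_0,\infty)$. Here $\mu_0=0$ if $\gamma\le1$. If $\gamma>1$, then $\mu_0>0$ solves $\gamma\int q_{\mu_0}dH=1$.

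For deterministic matrices $\Theta$ of bounded operator norm,

$$p^{-1}\mathrm{Tr}\big[\Theta\{\hat\Sigma(\hat\Sigma+\lambda I_p)^{-1}-q_\mu(\Sigma)\}\big]\to0\quad\text{almost surely}\tag{2}$$

(Rubio and Mestre, 2011; Dobriban and Sheng, 2020, Section 3).

### 2.2 The limiting risk

We consider the risk $E(\hat\beta-\beta_K)^T\Sigma^d(\hat\beta-\beta_K)$. For $d=0$ it is the estimation risk. For $d=1$ it is the prediction risk minus the noise variance. Write $h(t)=t^dH'(t)$ and $\|f\|^2=\int_a^bf^2h\,dt$, and define

$$\Delta(\mu)=1-\gamma\int q_\mu^2\,dH,\qquad I_j(\mu)=\int\frac{t^{j+1}}{(t+\mu)^2}\,dH(t),$$

$$V(\mu)=\frac{\gamma I_d(\mu)\{1+\alpha^2\mu^2I_0(\mu)\}}{\Delta(\mu)},\qquad U(\mu)=V(\mu)+(1-\rho)\alpha^2\|q_\mu\|^2 .$$

The next lemma rearranges the risk calculations of Dobriban and Sheng and of Zhang and Li.

**Lemma 1 (Limiting risk).** For fixed $K$, weights and penalties, the risk converges as $p\to\infty$ to

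$$\mathcal M_K=\rho\alpha^2\Big\|1-\sum_{k=1}^KW_kq_{\mu_k}\Big\|^2+\sum_{k<K}W_k^2U(\mu_k)+L(W_K,\mu_K),\tag{3}$$

where $L(W,\mu)=(1-\rho)\alpha^2\|1-Wq_\mu\|^2+W^2V(\mu)$.

The sources cannot affect the last term. Let $\mathcal M_\infty=\inf L$, which is zero when $\rho=1$. We call a choice of all weights and penalties a *configuration*, and $\mathcal E=\mathcal M_K-\mathcal M_\infty$ its *excess risk*. The infimum of $\mathcal E$ over configurations is denoted by $\mathcal E_K^*$. Constants $c,C>0$ may depend on $H,\gamma,\alpha,\rho,d$, but not on $K$ or the configuration.

## 3 Asymptotic behavior when $K\to\infty$

### 3.1 Order of the optimal risk

Let $P(t)=(t+\mu_0)(t-a)(t-b)$. For $\gamma>1$ define

$$\theta=\int_0^a\frac{dt}{\sqrt{P(t)}}\bigg/\int_{-\mu_0}^a\frac{dt}{\sqrt{P(t)}}\ \in(0,1).$$

**Theorem 1 (Three regimes).** Under Assumptions 1 and 2, as $K\to\infty$,

$$\mathcal E^*_K\asymp\begin{cases}1/K,&\gamma<1,\\ (\log K)^2/K,&\gamma=1,\\ K^{-\theta},&\gamma>1.\end{cases}$$

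The exponent is the same for estimation and prediction. It depends on neither the heritability nor the genetic correlation.

We comment on why it appears. The function $1-\sum_kW_kz/(z+\mu_k)$ must be small on $S$, yet it equals one at $z=0$. When $\gamma>1$, its poles are confined to the ray $F=(-\infty,-\mu_0]$, away from zero. This forces large residues, and hence large variance. The exponent $\theta$ is the harmonic measure of $F$, seen from zero, in the domain $D=\mathbb C\setminus(S\cup F)$.

### 3.2 The leading coefficient

Let $\tau^2=(a+\mu_0)/(b+\mu_0)$ and $\tau'^2=1-\tau^2$. Let $T,T'$ be the complete elliptic integrals of the first kind with moduli $\tau,\tau'$, and put $R=e^{\pi T/T'}$. The formula

$$z\big(Re^{-\pi x/T'}\big)=-\mu_0+(a+\mu_0)\,\mathrm{sn}^2(x,\tau)$$

defines a meromorphic function $z(u)$ on $\mathbb C\setminus\{0\}$ with $z(u)=z(1/u)=z(R^2/u)$. It maps the annulus $1<|u|<R$ conformally onto $D$. The inner circle covers $S$ twice. The outer circle covers $F\cup\{\infty\}$ twice, with $z(Re^{is})=-\mu(s)$ and

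$$\mu(s)=\mu_0+(a+\mu_0)\,\mathrm{sc}^2(sT'/\pi,\tau'),\qquad 0\le s<\pi .\tag{4}$$

Here $\mathrm{sc}=\mathrm{sn}/\mathrm{cn}$. For $\gamma>1$, the point $z=0$ corresponds to $u=r:=R^\theta$.

Let $\mathcal H$ be the set of functions $w$ that are analytic near the closed annulus, are real on the real axis, and satisfy $w(r)=1$. By symmetry, $|w|$ is a well-defined function on $S\cup F$. Set

$$\mathcal B(w)=2\int_a^b|w|^2h\,dt,\qquad \mathcal N(w)=\frac1{2\pi}\int_{\mu_0}^\infty|w|\frac{\sqrt{U(\mu)}}{\mu}\,d\mu,$$

where $|w|$ is evaluated at $z=t$ and at $z=-\mu$, respectively. For $\kappa>0$ define

$$J(\kappa)=\inf_{w\in\mathcal H}\big\{\rho\alpha^2\mathcal B(w)+\mathcal N(w)^2/\kappa\big\},\qquad \Psi(\log\kappa)=\kappa^\theta J(\kappa).$$

Finally, let $\omega$ be the density on $S\cup F$ of the harmonic measure of $D$ at zero, with the two sides of each slit added.

**Theorem 2 (Exact asymptotic risk).** If $\gamma>1$, then

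$$\mathcal E_K^*=\{\Psi(\log K)+o(1)\}\,K^{-\theta}.$$

The function $\Psi$ is continuous and has period $2\log R$. It attains its minimum exactly once per period, and the minimum is $C_*=(\rho\alpha^2)^{1-\theta}\theta^\theta\mathcal G$, where

$$\log\mathcal G=\int_a^b\omega(t)\log\frac{2h(t)}{\omega(t)}\,dt+2\int_{\mu_0}^\infty\omega(-\mu)\log\frac{\sqrt{U(\mu)}}{2\pi\mu\,\omega(-\mu)}\,d\mu .$$

In particular, $K^\theta\mathcal E_K^*$ does not converge.

The oscillation reflects an integer constraint. The configurations that attain this risk use one more penalty each time $K$ is multiplied by $R^2$.

## 4 Structure of the optimal weights and penalties

Let $K_+$ and $K_-$ be the numbers of sources with positive and negative weight. Put

$$m_K=\frac{\log K}{2\log R}.$$

Let $\Pi$ be the law of $\mu(s)$ for $s$ uniform on $(0,\pi)$. Its density on $(\mu_0,\infty)$ is proportional to $\{(\mu-\mu_0)(\mu+a)(\mu+b)\}^{-1/2}$.

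**Theorem 3 (Signs and penalties).** Let $\gamma>1$.

1. Every configuration satisfies $\mathcal E\ge c\{1+\min(K_+,K_-)\}^{-\theta}$.

2. Suppose $\mathcal E\le C_0K^{-\theta}$, and let $\Lambda$ be the set of distinct effective penalties used. For every smooth $\chi\ge0$ on $\mathbb R$ that is constant for large arguments,
$$\sum_{\mu\in\Lambda}\chi(\mu)\ge m_K\int\chi\,d\Pi-C,$$
where $C$ also depends on $C_0$ and $\chi$. In particular, $|\Lambda|\ge m_K-C$.

3. Let $K$ be large and $m=\lfloor m_K\rfloor$. Choose the target's penalty so that $\min_WL(W,\mu_K)\le\mathcal M_\infty+1/K$. Split the sources as evenly as possible into $m+1$ groups. Give group $j\le m$ the effective penalty $\mu\big((j-\tfrac12)\pi/m\big)$ from (4), and give the last group the target's penalty. With the weights that minimize (3), $\mathcal E\le CK^{-\theta}$.

Thus the least number of penalties compatible with the optimal rate is $m_K+O(1)$. For any rate-optimal sequence using that many, the empirical distribution of $\Lambda$ converges to $\Pi$.

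**Corollary 1 (Symmetric tuning saturates).** Let $\gamma>1$. If all sources share one penalty, or all source weights are nonnegative, then $\mathcal E\ge c$ for every $K$. Conversely, for large $K$, a configuration with $\mathcal E\le C_0K^{-\theta}$ has at least $c'K$ negative weights, where $c'>0$ depends on $C_0$.

These claims follow from part 1. Under a common penalty, replacing the source weights by their average does not increase (3), and it makes $\min(K_+,K_-)=0$.

The case $\Sigma=I_p$ is different. There one scalar cancels the first term of (3), so a common penalty gives excess risk $O(1/K)$.

## 5 Application to autoregressive covariance

Let $\Sigma_{ij}=\phi^{|i-j|}$ with $0<\phi<1$. Then $a=(1-\phi)/(1+\phi)$ and $b=1/a$. Under $H$, the variable $1/t$ has the arcsine law on $[a,b]$. Hence $\mu_0$ solves $(1+a\mu_0)(1+b\mu_0)=\gamma^2$. The table gives rounded values of the resulting formulas.

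| $\phi$ | $\gamma$ | $\mu_0$ | $\theta$ | $R^2$ |
|---|---|---|---|---|
| 0.5 | 2 | 0.74 | 0.40 | 170 |
| 0.5 | 5 | 3.51 | 0.24 | 920 |
| 0.9 | 2 | 0.16 | 0.34 | 15 |
| 0.9 | 5 | 1.19 | 0.13 | 35 |

Moderate correlation already puts the exponent well below one. The large values of $R^2$ show that the number of penalties grows slowly.

## 6 Discussion

With correlated predictors and $p>n$, sources serve two purposes. They average out noise, and they extrapolate past the shrinkage $\mu_0$ that no single ridge fit can avoid. The second purpose requires unequal penalties and weights of both signs, and it determines the rate.

The results have three limitations. They let $p\to\infty$ before $K\to\infty$. They treat $H$, $\alpha^2$ and $\rho$ as known. They also concern Trans-Ridge with positive penalties, so they do not bound procedures that use other local estimators or the eigenvectors of $\Sigma$.

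## Supplementary material

Standard facts on harmonic functions and Hardy spaces are in Ransford (1995) and Duren (1970).

### S1. Proof of Lemma 1

Let $Q=\hat\Sigma(\hat\Sigma+\lambda I_p)^{-1}$. By boundedness, (2) holds in expectation. By Vitali's theorem, it may be differentiated in $\lambda$. Since (1) gives $d\lambda/d\mu=\Delta$,

$$p^{-1}E\,\mathrm{Tr}\{\Sigma^d\hat\Sigma(\hat\Sigma+\lambda I_p)^{-2}\}\to I_d/\Delta .$$

Now use the identities

$$Q^2=Q-\lambda\hat\Sigma(\hat\Sigma+\lambda I_p)^{-2},\qquad \langle1,q_\mu\rangle=\|q_\mu\|^2+\mu I_d,\qquad \mu\Delta-\lambda=\gamma\mu^2I_0 .$$

They give $E\hat\beta_k^T\Sigma^d\hat\beta_k\to\alpha^2\|q_{\mu_k}\|^2+V(\mu_k)$.

For $k\ne l$, independence and two applications of (2) give $E\hat\beta_k^T\Sigma^d\hat\beta_l\to\rho\alpha^2\langle q_{\mu_k},q_{\mu_l}\rangle$. Similarly, $E\hat\beta_k^T\Sigma^d\beta_K\to\rho\alpha^2\langle q_{\mu_k},1\rangle$, with $\rho$ replaced by one if $k=K$. Expanding the risk yields (3). ∎

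The definitions also show that $\|q_\mu\|^2\le CV(\mu)$ and that, uniformly in $\mu>\mu_0$,

$$U(\mu)\asymp V(\mu)\asymp\begin{cases}(1+\mu)^{-2},&\gamma\ne1,\\ \{\mu(1+\mu)\}^{-1},&\gamma=1.\end{cases}\tag{5}$$

For $\gamma>1$, the function $\mu\sqrt{U(\mu)}$ extends to a positive continuous function on $[\mu_0,\infty]$.

### S2. Allocating sources to penalties

For a finitely supported real measure $\nu$ on $(\mu_0,\infty)$, put

$$f_\nu(z)=1-\int\frac{z}{z+\mu}\,d\nu(\mu),\qquad N(\nu)=\int\sqrt U\,d|\nu| .$$

The functions $f_\nu$ are exactly the real rational functions that equal one at zero, are finite at infinity, and have only simple poles, all in $(-\infty,-\mu_0)$. The residue at $-\mu$ is $\mu\,\nu(\{\mu\})$.

**Lemma 2.**

(i) If a configuration has $\mathcal E\le1$, then $\nu=\sum_{k\le K}W_k\delta_{\mu_k}$ satisfies
$$\rho\alpha^2\|f_\nu\|^2+\{N(\nu)-C\}_+^2/K\le\mathcal E .$$

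(ii) If $\nu$ has $m<K-2$ atoms, then
$$\mathcal E_K^*\le\rho\alpha^2\|f_\nu\|^2+\{N(\nu)+C\}^2/(K-m-2).$$

*Proof.* If $L(W_K,\mu_K)\le\mathcal M_\infty+1$, then (5) gives $W_K^2U(\mu_K)\le C$. Part (i) follows from this, (3) and the Cauchy–Schwarz inequality.

For (ii), take $(W_K,\mu_K)$ with $L$ arbitrarily close to $\mathcal M_\infty$, and let $\nu'=\nu-W_K\delta_{\mu_K}$. To an atom of $\nu'$ with mass $\nu'_j$ at $\mu$, assign

$$\big\lceil(K-m-2)|\nu'_j|\sqrt{U(\mu)}/N(\nu')\big\rceil$$

sources, which share that mass equally. This uses at most $K-1$ sources. Give the others weight zero. The second term of (3) is then at most $N(\nu')^2/(K-m-2)$. ∎

### S3. A two-constants inequality

Let $\vartheta(z(u))=\log|u|/\log R$. This function is harmonic on $D$, with boundary values zero on $S$ and one on $F\cup\{\infty\}$.

**Lemma 3.** Let $\gamma\ge1$, and let $x\in[0,a/2]$ satisfy $x+\mu_0>0$. Suppose that

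$$\varepsilon\ge\|f_\nu\|,\qquad A\ge1+\int\frac{x+\mu_0}{x+\mu}\,d|\nu| .$$

Then there is a nonnegative harmonic function $y$ on $D$, with $y(x)\le C$, such that

$$\log|f_\nu|\le(1-\vartheta)\log\varepsilon+\vartheta\log A+y\quad\text{on }D .$$

The constant does not depend on $x,\nu,\varepsilon$ or $A$.

*Proof.* Write $f=f_\nu$. Let $y_1$ be harmonic on the sphere minus $S$, with boundary values $\log^+(|f|/\varepsilon)$. The harmonic measure of this domain at infinity is the arcsine density $\omega_0$, and

$$\log^+(|f|/\varepsilon)\le\frac{f^2h}{\varepsilon^2\omega_0}+\log^+\frac{\omega_0}{h}.$$

Szegő's condition therefore gives $y_1(\infty)\le C$. Harnack's inequality gives $y_1(x)\le C$.

Next, $f-1$ is a signed sum of the four functions

$$\int\frac{z+\mu_0}{z+\mu}\,d\nu_\pm,\qquad\int\frac{\mu_0}{z+\mu}\,d\nu_\pm .$$

Call them $g_1,\dots,g_4$. Each is either identically zero or maps $\mathbb C\setminus F$ into $\mathbb C\setminus(-\infty,0]$, and each is at most $A$ at $x$. Thus

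$$y_2=4+4\sqrt2\sum_i\mathrm{Re}\,(g_i/A)^{1/4}$$

is harmonic, satisfies $y_2(x)\le C$, and obeys $y_2\ge4(|f|/A)^{1/4}\ge\log(|f|/A)$.

Take $y=y_1+y_2$. The left side minus the right side of the claimed inequality is subharmonic on $D$. Its upper limit is nonpositive at every boundary point, including infinity. The maximum principle finishes the proof. ∎

Suppose that $\gamma>1$, that $K$ is large, and that $\mathcal E\le C_0K^{-\theta}$. By Lemma 2(i) and (5), we may take $x=0$, $\varepsilon=CK^{-\theta/2}$ and $A=CK^{(1-\theta)/2}$. Absorbing a constant into $y$, and viewing $y$ as a function on the annulus, we obtain

$$\log|f_\nu(z(u))|\le m_K\log(|u|/r)+y(u),\qquad y\ge0\text{ harmonic},\quad y(r)\le C.\tag{6}$$

### S4. Construction of the penalties

Let $\mathcal H_0$ consist of the members of $\mathcal H$ that are analytic on $\mathbb C\setminus\{0\}$ and have no zeros in $|u|\ge R$. This class is uniformly dense in $\mathcal H$. Indeed, write $w=\wp(u)u^je^{\ell(u)}$, where the real polynomial $\wp$ carries the zeros of $w$ in the closed annulus. Move these zeros slightly inward, truncate the Laurent series of $\ell$, and renormalize at $r$.

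**Lemma 4.** Let $\gamma>1$ and $w\in\mathcal H_0$. For large $m$ there are measures $\nu_m$ with $m+O(1)$ atoms such that

$$r^{2m}\|f_{\nu_m}\|^2\to\mathcal B(w),\qquad (r/R)^mN(\nu_m)\to\mathcal N(w).$$

*Proof.* Put

$$v(u)=(u/r)^mw(u),\qquad v^*(u)=v(R^2/u),\qquad g=\frac{vv^*}{v+v^*}.$$

The ratio $w(u)/w(R^2/u)$ is analytic on $1/R\le|u|\le R$ and has modulus one on the outer circle. Hence $|v/v^*|\le(|u|/R)^{2m-C}$ there. For large $m$, it follows that $g$ is analytic on $1/R\le|u|<R$.

Since $g(u)=g(R^2/u)$, the restriction of $g$ to $1<|u|<R^2$ is a meromorphic function of $z$ on the sphere minus $S$. On the outer circle,

$$g(Re^{is})=\frac{(R/r)^m|w(Re^{is})|}{2\cos\varphi_m(s)},\qquad\varphi_m(s)=ms+\arg w(Re^{is}).$$

So the poles of $g$ in the variable $z$ are the points $-\mu(s_j)$ with $\cos\varphi_m(s_j)=0$. There are $m+O(1)$ of them, and all are simple. None is at an endpoint of $F$, because $\varphi_m(0),\varphi_m(\pi)\in\pi\mathbb Z$.

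Let $\tilde f$ be the sum of the principal parts of $g$ and its value at $z=\infty$. Then $g-\tilde f$ is analytic off $S$ and vanishes at infinity.

Let $\Gamma=z(\{|u|=\sqrt R\})$. Inside $\Gamma$, the Cauchy integral of $g$ over $\Gamma$ equals $\tilde f$. The function $g(u)+g(1/u)$ is analytic in $z$ inside $\Gamma$, so it equals its own Cauchy integral. On $\Gamma$ we have $|g(1/u)|\le Cr^{-m}R^{-m/2}$. Subtracting the two Cauchy formulas gives

$$\tilde f=2\,\mathrm{Re}\,v+O(r^{-m}R^{-m/2})\quad\text{uniformly on }S.\tag{7}$$

The maximum principle, applied to $g-\tilde f$, then gives

$$\tilde f(0)=g|_{u=r}+O(r^{-m}),\tag{8}$$

which tends to one. Define $\nu_m$ by $f_{\nu_m}=\tilde f/\tilde f(0)$. The first limit follows from (7) and the Riemann–Lebesgue lemma.

Computing the residues gives

$$N(\nu_m)=\frac{(R/r)^m}{\tilde f(0)}\sum_j\frac{G(s_j)}{2\varphi_m'(s_j)},\qquad G(s)=|w(Re^{is})|\frac{\sqrt{U(\mu(s))}\,\mu'(s)}{\mu(s)}.\tag{9}$$

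The function $G$ is continuous on $[0,\pi]$, because $1/\mu(s)$ is smooth and $\mu\sqrt U$ is continuous. Also $\varphi_m'=m+O(1)$, so consecutive $s_j$ are $(1+o(1))\pi/m$ apart. The sum in (9) therefore tends to $(2\pi)^{-1}\int_0^\pi G\,ds=\mathcal N(w)$. ∎

### S5. Proof of Theorem 2

**Periodicity.** The map $w\mapsto(u/r)w$ is a bijection of $\mathcal H$. It multiplies $\mathcal B$ by $r^{-2}$ and $\mathcal N$ by $R/r$. Thus $J(R^2\kappa)=r^{-2}J(\kappa)$, so $\Psi$ has period $2\log R$. Continuity holds because $J(\kappa)$ is nonincreasing and $\kappa J(\kappa)$ is nondecreasing.

Let $m=\lfloor m_K\rfloor$. For the asymptotic formula, it suffices to show that $r^{2m}\mathcal E^*_K\to J(\kappa)$ along every sequence with $KR^{-2m}\to\kappa\in[1,R^2]$.

**Upper bound.** Lemmas 2(ii) and 4, together with the density of $\mathcal H_0$, give $\limsup r^{2m}\mathcal E_K^*\le J(\kappa)$.

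**Lower bound.** Take configurations with $\mathcal E\le\mathcal E_K^*+1/K$, and let $\nu_K$ be their measures. Put

$$w_K(u)=(r/u)^mf_{\nu_K}(z(u)),$$

which is analytic on $1/R<|u|<R$. By (6) and Harnack's inequality, these functions are locally bounded on $1<|u|<R$. Passing to a subsequence, we may assume that $w_K\to w$ locally uniformly there, with $w(r)=1$. We may also assume that

$$r^{2m}\|f_{\nu_K}\|^2\to B,\qquad (r/R)^mN(\nu_K)\to N .$$

By Lemma 2(i), it is enough to prove that $\rho\alpha^2B+N^2/\kappa\ge J(\kappa)$.

*Step 1: the inner circle.* On $|u|=1$ let $d\eta=h(z(u))|z'(u)||du|$, so that $\mathcal B(\cdot)=\int|\cdot|^2d\eta$. We have $\int|w_K|^2d\eta\to2B$. Along a further subsequence, $w_K$ converges weakly in $L^2(\eta)$ to some $\psi$. Since $u^mw_K$ is real on this circle,

$$\int u^mw_K\cdot2\,\mathrm{Re}(u^m\psi)\,d\eta=2\,\mathrm{Re}\int w_K\bar\psi\,d\eta\to2\mathcal B(\psi).$$

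By the Riemann–Lebesgue lemma, $\int\{2\,\mathrm{Re}(u^m\psi)\}^2d\eta\to2\mathcal B(\psi)$. The Cauchy–Schwarz inequality now gives $\mathcal B(\psi)\le B$.

*Step 2: the outer circle.* Fix $R_1\in(r,R)$ and a Laurent polynomial $\varphi$. The function

$$\zeta(u)=(R/u)^m\varphi(u)+(u/R)^m\varphi(R^2/u)$$

is invariant under $u\mapsto R^2/u$. It is therefore analytic in $z$ outside the curve $\Gamma_1=z(\{|u|=R_1\})$, including at infinity. On $|u|=R$, let $\varpi=\mu\sqrt{U(\mu)}$ with $\mu=-z(u)$. Summing the residues outside $\Gamma_1$ gives

$$\Big|\oint_{\Gamma_1}f_{\nu_K}\,\zeta\,\frac{dz}{z^2}\Big|\le4\pi N(\nu_K)\max_{|u|=R}\frac{|\varphi|}{\varpi}.$$

Multiply by $(r/R)^m$. The second term of $\zeta$ then contributes $O((R_1/R)^{2m})$, so in the limit

$$\Big|\oint_{|u|=R_1}\varphi\,\frac{wz'}{z^2}\,du\Big|\le4\pi N\max_{|u|=R}\frac{|\varphi|}{\varpi}.$$

By the Riesz representation theorem, the Laurent series of $wz'/z^2$ near the outer circle is the Fourier series of a measure on that circle. Its part with negative powers is analytic across the circle. By the F. and M. Riesz theorem, the remaining part lies in the Hardy space $H^1$ of the disc $|u|<R$, and the measure is given by the boundary values of $wz'/z^2$. Hence

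$$4\pi\mathcal N(w)=\int_{|u|=R}|wz'/z^2|\,\varpi\,|du|\le4\pi N .$$

*Step 3: approximation from $\mathcal H$.* Let the subscripts $-$ and $+$ denote the parts of a Laurent series with negative and nonnegative powers.

The functions $(w_K)_-$ are analytic on $|u|>1/R$. They converge to $w_-$ uniformly on $|u|\ge r$, and to $\psi-w_+$ weakly in $L^2(\eta)$. By Mazur's lemma, convex combinations $\tilde w_j$ of their tails have the same limits, the second now in norm.

The only zeros of $z'/z^2$ on the outer circle are simple ones at $\pm R$. So $(u^2-R^2)w_+\in H^1$, and $\mathcal N$ is an $L^1$ norm with weight comparable to $|u^2-R^2|$. As $\varrho\uparrow1$, the ratio $(u^2-R^2)/(\varrho^2u^2-R^2)$ stays bounded by two and tends to one almost everywhere. Therefore $\mathcal N\big(w_+(\varrho\,\cdot)-w_+\big)\to0$.

Take $\varrho_j\uparrow1$, and divide $\tilde w_j+w_+(\varrho_j\,\cdot)$ by its value at $r$, which tends to one. The resulting functions lie in $\mathcal H$. Their values of $\mathcal B$ and $\mathcal N$ tend to $\mathcal B(\psi)\le B$ and $\mathcal N(w)\le N$. This proves the lower bound.

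**The minimum of $\Psi$.** For $w\in\mathcal H$, define

$$\xi=\frac{2(1-\theta)|w|^2h}{\mathcal B(w)\,\omega}\ \text{ on }S,\qquad \xi=\frac{\theta|w|\sqrt U}{2\pi\mu\,\mathcal N(w)\,\omega}\ \text{ on }F .$$

The harmonic measures of $S$ and $F$ are $1-\theta$ and $\theta$. So $\int(\xi-1)\,\omega=0$ on each set, and hence $\int\omega\log\xi\le0$ on each. Subharmonicity gives $\int\omega\log|w|\ge\log|w(r)|=0$. Together these yield

$$\Big(\frac{\mathcal B}{1-\theta}\Big)^{1-\theta}\Big(\frac{\mathcal N}{\theta}\Big)^{2\theta}\ge\mathcal G .$$

By the weighted arithmetic–geometric mean inequality,

$$\rho\alpha^2\mathcal B+\frac{\mathcal N^2}{\kappa}\ge\Big(\frac{\rho\alpha^2\mathcal B}{1-\theta}\Big)^{1-\theta}\Big(\frac{\mathcal N^2}{\theta\kappa}\Big)^{\theta}\ge C_*\kappa^{-\theta}.$$

Thus $\Psi\ge C_*$. Equality for a given $w$ would require

$$\xi=1,\qquad \frac{\rho\alpha^2\mathcal B}{1-\theta}=\frac{\mathcal N^2}{\theta\kappa}=C_*\kappa^{-\theta}.\tag{10}$$

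These equations prescribe integrable boundary values for $\log|w|$. Let $y_\kappa$ be their harmonic extension to the annulus. Then $y_\kappa(r)=0$ and $y_\kappa=y_1+m_\kappa\log(|u|/r)$, where $m_\kappa=\log\kappa/(2\log R)$. Write $y_\kappa=\mathrm{Re}\,\ell+n_\kappa\log|u|$ with $\ell$ analytic, so that $n_\kappa=n_1+m_\kappa$.

We claim that $\Psi(\log\kappa)=C_*$ if and only if $n_\kappa$ is an integer. This happens exactly once per period.

Suppose $\Psi(\log\kappa)=C_*$, and take a minimizing sequence $w_j$. Then $\mathcal B$ and $\mathcal N$ converge to the values in (10), and $\int(\xi-1-\log\xi)\,\omega\to0$. The latter implies $\log\xi\to0$ in $L^1(\omega)$. So the harmonic extensions of the boundary values of $\log|w_j|$, which dominate $\log|w_j|$, converge locally uniformly to $y_\kappa$. A subsequence of $w_j$ then converges to an analytic $w$ with $\log|w|\le y_\kappa$ and with equality at $r$. The maximum principle gives $\log|w|=y_\kappa$. Hence $n_\kappa$ is the winding number of $w$, an integer.

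Conversely, suppose $n_\kappa$ is an integer. Truncate the boundary values of $y_\kappa$ and take Fejér means. This gives even trigonometric polynomials $\varphi_j$ on the two circles that converge to $y_\kappa$ in $L^1$, and for which $\mathcal B(e^{\varphi_j})$ and $\mathcal N(e^{\varphi_j})$ converge to the values in (10). Their harmonic extensions have the form $\mathrm{Re}\,\ell_j+n^{(j)}\log|u|$, with $\ell_j$ a real Laurent polynomial and $n^{(j)}\to n_\kappa$. The functions $u^{n_\kappa}e^{\ell_j}$, normalized at $r$, lie in $\mathcal H$ and show that $J(\kappa)=C_*\kappa^{-\theta}$. ∎

### S6. Proof of Theorem 1

The case $\gamma>1$ follows from Theorem 2.

**The case $\gamma<1$.** For the upper bound, apply Lemma 2(ii) to $\nu=\delta_\mu$ and let $\mu\downarrow0$.

For the lower bound, put $\delta=\|1-W_Kq_{\mu_K}\|$. By (3) and the Cauchy–Schwarz inequality, $\delta\le C\sqrt{K\mathcal E}$. Fix a small $\delta_0>0$. If $\delta\ge\delta_0$, then $\mathcal E\ge c/K$. If $\delta<\delta_0$, then $W_K^2V(\mu_K)\ge c_1$, with $c_1>0$ independent of $\delta_0$. Replacing $W_K$ by $(1-\delta_0)W_K$ then lowers $L$ by at least $c_1\delta_0-C\delta_0^2>0$. Hence $\mathcal E\ge c$.

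**The case $\gamma=1$, lower bound.** We may assume $\mathcal E\le K^{-1/2}$. Let $\nu$ be the measure of the configuration, and put $N_1=1+N(\nu)$. By (5), $x/(x+\mu)\le C\sqrt{xU(\mu)}$ for $0<x\le a/2$. So for $x=c_0/N_1^2$ with $c_0$ small,

$$\int\frac{x}{x+\mu}\,d|\nu|\le\frac12,\qquad |f_\nu(x)|\ge\frac12 .$$

Moreover, $1-\vartheta(x)=\mathrm{sn}^{-1}(\sqrt{x/a},\tau)/T\ge c/N_1$. Lemma 3, with $\varepsilon=CK^{-1/4}$ and $A=2$, now gives $N_1\ge c\log K$. Lemma 2(i) yields $\mathcal E\ge c(\log K)^2/K$ for large $K$.

**The case $\gamma=1$, upper bound.** Run the construction of Lemma 4 with $w\equiv1$, using $m^{-2}$ in place of $\mu_0$ in the conformal map. Let $r$ again be the preimage of zero. The modulus $\tau$ stays in a compact subset of $(0,1)$, so (7) and (8) hold with uniform constants.

We have $\log(R/r)\le C/m$ and $g|_{u=r}=\{1+(r/R)^{2m}\}^{-1}\ge1/2$. Hence $\|f_{\nu_m}\|\le Ce^{-cm}$, and the prefactor in (9) is bounded.

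For $s\le\pi/2$ we have $\mu(s)\asymp m^{-2}+s^2$ and $\mu'(s)\asymp s$, so (5) gives $G(s)\le Cs^{-2}$. For $s\ge\pi/2$, $G$ is bounded. Since $s_j=(j-\frac12)\pi/m$, formula (9) gives $N(\nu_m)\le Cm$. Apply Lemma 2(ii) with $m$ a large constant multiple of $\log K$. ∎

### S7. Proof of Theorem 3

**Part 1.** We may assume $\mathcal E\le1$. Let $N_\pm$ be the sums of $|W_k|\sqrt{U(\mu_k)}$ over the positive and the negative weights. As in Lemma 2, $N_\pm\le C+\sqrt{K_\pm\mathcal E}$.

On $S$ we have $q_\mu\asymp\sqrt{U(\mu)}$ uniformly, and $\|f_\nu\|\le C$. The triangle inequality therefore gives $N_\pm\le C(1+N_\mp)$. With $K_0=\min(K_+,K_-)$, it follows that $N(\nu)\le C(1+\sqrt{K_0\mathcal E})$.

Since $f_\nu(0)=1$, Lemma 3 at $x=0$ gives

$$\mathcal E^{1-\theta}(1+K_0\mathcal E)^\theta\ge c .$$

If $K_0\mathcal E\le1$, then $\mathcal E\ge c$. Otherwise $\mathcal EK_0^\theta\ge c$.

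**Part 2.** We may assume $K$ is large. Any nonnegative superharmonic function on the annulus has area integral at most $C$ times its value at $r$. Indeed, it is an increasing limit of Green potentials, and the Green function $\mathsf g$ of the annulus satisfies

$$\int\mathsf g(u,u')\,d\mathrm{Area}(u)\le C\,\mathrm{dist}(u',\text{boundary})\le C\,\mathsf g(r,u').$$

Apply this to $y$ in (6), and to the right side minus the left side of (6). Both are at most $C$ at $r$. Hence

$$\Xi=\log|f_\nu|-m_K\log(|u|/r)$$

has bounded $L^1$ norm on the annulus. Since $z(u)$ has bounded spherical derivative there, $\Xi$ also has bounded $L^1$ norm on the $z$-sphere.

Choose a smooth $\tilde\chi\ge0$ on the sphere that vanishes near $S$ and satisfies $\tilde\chi(-\mu)=\chi(\mu)$ for $\mu\ge\mu_0$. We test the distributional Laplacian of $\Xi/2\pi$ against $\tilde\chi$. By the $L^1$ bound, the result is $O(1)$.

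The term $\log|f_\nu|$ contributes its zeros minus its poles. Away from $S$, the Laplacian of $(2\pi)^{-1}\log|u|$ is minus the image of $\Pi$ under $\mu\mapsto-\mu$, because the flux of $\log|u|$ through the outer circle is $ds$. Therefore

$$\sum_{\text{zeros}}\tilde\chi-\sum_{\text{poles}}\tilde\chi+m_K\int\chi\,d\Pi=O(1).$$

The first sum is nonnegative, and the poles are simple and lie in $-\Lambda$. This proves part 2.

**Part 3.** Take $w\equiv1$ in Lemma 4, so that $s_j=(j-\frac12)\pi/m$. By (9), each atom of $\nu_m$ contributes at most $C(R/r)^m/m$ to $N(\nu_m)$. Divide the mass of atom $j$ equally within group $j$. Let $W_K$ minimize $L(\cdot,\mu_K)$, and divide $-W_K$ equally within the last group. Then (3) gives

$$\mathcal E\le Cr^{-2m}+C\,\frac{(R/r)^{2m}+m}{K}\le CK^{-\theta}.$$

The optimal weights for these penalties do at least as well. ∎

## References

Akhiezer, N. I. (1990). *Elements of the Theory of Elliptic Functions*. American Mathematical Society.

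Bach, F. (2020). On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835.

Boharon, D. and Dar, Y. (2026). Transfer learning of linear regression with multiple pretrained models: benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531.

Dobriban, E. and Sheng, Y. (2020). WONDER: weighted one-shot distributed ridge regression in high dimensions. *Journal of Machine Learning Research* 21. arXiv:1903.09321.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Grabovsky, Y. and Hovsepyan, N. (2021). Optimal error estimates for analytic continuation in the upper half-plane. *Communications on Pure and Applied Mathematics* 74.

Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Ramchandran, M. and Mukherjee, R. (2026). Pooling versus ensembling for ridge regression under covariate shift. arXiv:2608.01641.

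Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statistics & Probability Letters* 81, 592–602.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60.

Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. *Advances in Mathematics* 3, 127–232.

Zhang, H. and Li, H. (2023). Transfer learning with random coefficient ridge regression. arXiv:2306.15915.
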